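# A local-to-global principle for PD control of underactuated manipulators with logarithmic joint springs

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator with undamped flexible passive joints may keep vibrating while its motors stand still under constant torque. Such hidden motions obstruct PD regulation and formation control. We study planar and spatial manipulators with any number of passive joints, with or without gravity. We assume that the spring energies confine the joints and contain logarithmic terms with rationally independent coefficients. Finitely extensible springs have this property for almost all stiffnesses. We prove that if one hidden motion exists, then hidden motions accumulate at an equilibrium. Linear controllability at the equilibria therefore excludes them at every amplitude. When the closed-loop potential is proper and has one critical point, PD control is globally asymptotically stable as soon as it is locally so. Without gravity, a single motor that is inertially connected to all joints suffices for almost all stiffnesses of finitely extensible springs. Examples show that the principle can fail for purely linear or cubic springs.

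## 1 Introduction

PD control with gravity compensation globally regulates a fully-actuated manipulator [12]. When some joints have springs but no working motor and no damper, energy can be removed only through the remaining motors. LaSalle's principle then leads to the following question: if the active joints stand still under constant torque, must the passive joints stand still too? We call a motion that violates this a *hidden motion*. The absence of hidden motions is the detectability hypothesis of passivity-based control [2,5].

Peng, Jayawardhana and Xin [7] base their end-effector formation controller on this property. They verify it for gravity-free planar two-link manipulators with linear springs, apart from one exceptional set of parameters; see also [3, Chapter 8]. Global motion analyses of this kind are available for robots with one passive joint and for particular robots with two [14]. Results for general manipulators use further hypotheses. In [9], either detectability is assumed or there must be at least as many active as passive coordinates. In [8], every coordinate is damped. Schmah and Stoica [11] exclude motions that conserve a prescribed quantity by perturbing the whole potential generically, which does not decide the question for a given spring law.

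The difficulty is that a hidden motion is described by the vanishing of all time derivatives of the holding torque. These equations quickly become unmanageable as joints are added. Linearization excludes small hidden motions, but in general it says nothing about large ones.

In this paper, we show that linearization does control the large ones when the spring energy contains a logarithm. This is the case for standard models of springs with limited travel. The torque of such a spring is rational, whereas its energy is not. The equations for a hidden motion involve only the torque, and we prove that they cannot fix the value of the energy. A hidden motion can therefore be continued to lower energies until an equilibrium is reached. The algebraic step uses an argument of Ax [1] and Rosenlicht [10] on logarithmic differentials. To our knowledge, its use for detectability is new.

The paper makes three contributions. Firstly, for confining springs whose logarithmic coefficients are rationally independent, we prove that hidden motions exist only if some equilibrium has an uncontrollable linearization (Theorem 3.1). The number of joints, their geometry and the choice of active joints are arbitrary, and gravity is allowed. For PD control with a proper closed-loop potential and a single equilibrium, local and global asymptotic stability are then equivalent (Theorem 3.2).

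Secondly, we obtain global regulation with one motor in the absence of gravity (Theorem 3.3). For finitely extensible or tangent springs, this holds for almost all stiffnesses whenever the inertia matrix at the target connects every joint to the motor. For slender planar arms driven at the base, it holds for all stiffnesses of linear springs, provided that the first passive joint has a logarithmic end stop. The stop may be arbitrarily weak and arbitrarily distant.

Thirdly, we extend the formation controller of [7] to teams of multi-link manipulators with such springs and controllable equilibria (Theorem 3.4). The vibrations vanish from every initial state, and the formation errors vanish under an explicit bound on the initial energy.

The logarithmic terms cannot be dropped from the general theorems. Whether they can be dropped for planar serial arms with arbitrarily many links, which is the direct extension of the model in [7], is not settled here.

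Section 2 introduces the model and the problem. Section 3 presents the main results. Sections 4 and 5 contain examples and conclusions, and the appendices contain the proofs of the lemmas.

## 2 Preliminaries and Problem Formulation

*Notation:* We write $\operatorname{col}(\cdot)$ for a stacked vector and $\mathrm i$ for the imaginary unit. A function on an open set is *trigonometric-rational* if it is a quotient of real polynomials in the variables and their sines and cosines, with a denominator that has no zero on the set. This class is closed under sums, products, differentiation and division by nowhere vanishing members.

### 2.1 Manipulator Dynamics and Flexible Joints

Consider a manipulator with $n$ joints, of which $p$ are passive. Write $q=\operatorname{col}(q^{\rm a},\theta)$, where $q^{\rm a}\in\mathbb R^{n-p}$ collects the active coordinates. The passive coordinates $\theta$ range over a product $D=D_1\times\dots\times D_p$ of open intervals. The Euler–Lagrange equation is

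$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla P(q)=Gu,\tag{1}$$

where $G$ is the constant matrix with $G^{\rm T}q=q^{\rm a}$. There is no friction.

**Assumption 1.**

**A1.** The mass matrix $M$ is positive definite and has trigonometric-rational entries.

**A2.** The potential energy has the form
$$P(q)=R(q)-\sum_{j=1}^p\varepsilon_j\log\rho_j(\theta_j),\qquad \varepsilon_j\ge0,\tag{2}$$
where $R$ is trigonometric-rational and each $\rho_j$ is trigonometric-rational, positive and nonconstant on $D_j$.

**A3.** For every $\alpha\in\mathbb R^{n-p}$, the sublevel sets of $P(\alpha,\cdot)$ are compact subsets of $D$.

The mass matrix of any serial manipulator with revolute or prismatic joints is trigonometric-rational. The term $R$ accommodates gravity and polynomial springs. The following springs have torque $k$, with $K,a,\varepsilon>0$, and contribute a logarithmic term.

| Spring | Range | Torque $k(\theta)$ | Energy |
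|---|---|---|---|
| (S1) finitely extensible [13] | $(-a,a)$ | $K\theta/(1-\theta^2/a^2)$ | $-\frac12Ka^2\log(1-\theta^2/a^2)$ |
| (S2) tangent | $(-\pi,\pi)$ | $2K\tan(\theta/2)$ | $-2K\log\frac{1+\cos\theta}{2}$ |
| (S3) linear with an end stop | $(-a,a)$ | $K\theta+2\varepsilon\theta/(a^2-\theta^2)$ | $\frac12K\theta^2-\varepsilon\log(1-\theta^2/a^2)$ |

We call the manipulator *gravity-free* if $P=\sum_jP_j(\theta_j)$ with $P_j(0)=0$, and the torques $k_j=P_j'$ satisfy $\theta k_j(\theta)>0$ for $\theta\neq0$ and $K_j:=k_j'(0)>0$. Springs at active joints are then understood to be cancelled by the input, as in [7]. The equilibria of a gravity-free manipulator are given by $\theta=0$ and $u=0$, with $q^{\rm a}$ arbitrary.

### 2.2 Hidden Motions and Problem Description

A *hidden motion* is a nonconstant solution of (1) along which $q^{\rm a}\equiv\alpha$ and $u\equiv\bar u$ are constant.

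Fix $\alpha$ and put $x=\operatorname{col}(\theta,\omega)$ with $\omega=\dot\theta$. Substituting $q^{\rm a}\equiv\alpha$ in the passive and active rows of (1) gives

$$\dot x=X(x),\qquad u=y(x).\tag{3}$$

The locked dynamics $X$ and the holding torque $y$ are polynomial in $\omega$, with coefficients that are trigonometric-rational in $\theta$. Let $M^{\rm u}$ be the passive block of $M$. The energy

$$E(x)=\tfrac12\omega^{\rm T}M^{\rm u}(\alpha,\theta)\,\omega+P(\alpha,\theta)\tag{4}$$

is conserved by $X$ and has compact sublevel sets. The solutions of (3) are therefore bounded and analytic on $\mathbb R$.

By analyticity, $y\equiv\bar u$ along the solution through $x$ if and only if $x$ lies in the closed set

$$\mathcal Z(\alpha,\bar u):=\{x:\ y(x)=\bar u,\ \ L_X^ky(x)=0\ \text{ for all }k\ge1\},\tag{5}$$

where $L_X$ is the Lie derivative. Removing the zeros of $X$ from $\mathcal Z(\alpha,\bar u)$ leaves the set $\mathcal H(\alpha,\bar u)$ of states of hidden motions. The removed points are exactly the equilibria of (1) with $q^{\rm a}=\alpha$ and $u=\bar u$.

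At an equilibrium $q^*$, the linearization of (1) is $M^*\ddot v+H^*v=G\,\delta u$, where $M^*=M(q^*)$ and $H^*=\nabla^2P(q^*)$. We call the equilibrium *controllable* if this linear system is controllable. The eigenvalues of $(M^*)^{-1}H^*$ are real, so by the Popov–Belevitch–Hautus test this means that, for every real $\lambda$,

$$(H^*-\lambda M^*)v=0,\quad G^{\rm T}v=0\quad\Longrightarrow\quad v=0.\tag{6}$$

**Problem 2.1 (Global Regulation with Undamped Passive Joints).** For an arbitrary number of passive joints, find checkable conditions under which (1) has no hidden motion, so that feedback of $q^{\rm a}$ and $\dot q^{\rm a}$ alone brings the whole manipulator to rest from every initial state.

## 3 The Local-to-Global Principle

Section 3.1 reduces the exclusion of hidden motions to the test (6), and Section 3.2 verifies this test for two classes of manipulators. Sections 3.3 and 3.4 treat PD regulation and formation control.

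### 3.1 Continuation of Hidden Motions

Call the passive joint $j$ *independent* if $\varepsilon_j$ is not a rational linear combination of the other coefficients in (2). In particular, $\varepsilon_j\ne0$ for such a joint.

**Lemma 3.1.** *Under Assumption 1, consider a hidden motion of energy $E_0$ along which some independent joint is not constant. Then every number sufficiently close to $E_0$ is the energy of a hidden motion with the same $\alpha$ and $\bar u$.*

**Lemma 3.2.** *Under Assumption 1, an equilibrium that lies in the closure of $\mathcal H(\alpha,\bar u)$ is not controllable.*

These lemmas are proved in Appendices A and B. To apply Lemma 3.1 to all hidden motions, we make the following assumption.

**Assumption 2.** Along every hidden motion, at least one independent joint is not constant.

Assumption 2 holds automatically if $\varepsilon_1,\dots,\varepsilon_p$ are linearly independent over $\mathbb Q$. Lemma 3.4 below gives a case in which one logarithmic spring is enough.

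**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and suppose that $\mathcal H(\alpha,\bar u)$ is not empty.*

*(a) The closure of $\mathcal H(\alpha,\bar u)$ contains an equilibrium of (1) with $q^{\rm a}=\alpha$ and $u=\bar u$. This equilibrium is not controllable.*

*(b) If $P(\alpha,\cdot)$ has only one critical point, then $\mathcal H(\alpha,\bar u)$ contains states of every energy above $\min P(\alpha,\cdot)$.*

*Consequently, under Assumptions 1 and 2, a manipulator whose equilibria are all controllable has no hidden motion.*

**Proof.** By Lemma 3.1 and Assumption 2, the set $\Lambda:=E(\mathcal H(\alpha,\bar u))$ is open. Let $E_*\in\mathbb R$ be a boundary point of $\Lambda$, and choose $x_k\in\mathcal H(\alpha,\bar u)$ with $E(x_k)\to E_*$. The sublevel sets of $E$ are compact, so a subsequence converges to some $x^*\in\mathcal Z(\alpha,\bar u)$ with $E(x^*)=E_*$. Since $E_*\notin\Lambda$, the point $x^*$ is not in $\mathcal H(\alpha,\bar u)$. It is therefore an equilibrium.

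The set $\Lambda$ is nonempty and bounded below, so its infimum is such a boundary point. Together with Lemma 3.2, this proves (a).

In case (b), the only possible boundary point of $\Lambda$ is $\min P(\alpha,\cdot)$. Hence $\Lambda$ is the whole open half-line above this value. $\square$

### 3.2 The Controllability Test

We say that a mass matrix $M^*$ is *connected to the motors* if every passive joint is joined to an active joint by a path in the graph whose edges are the pairs $\{j,k\}$ with $M^*_{jk}\neq0$.

**Lemma 3.3.** *Fix the mass matrix $M^*$ at an equilibrium of a gravity-free manipulator. If $M^*$ is connected to the motors, then (6) holds for Lebesgue-almost every $(K_1,\dots,K_p)\in(0,\infty)^p$. Otherwise, it fails for all stiffnesses.*

For planar arms we can remove the exceptional stiffnesses. A *planar arm* is a gravity-free serial chain with parallel revolute joints, numbered $1,\dots,n$ from the base, which is straight when $q_2=\dots=q_n=0$. Link $j$ has mass $m_j>0$, length $L_j>0$ and central moment of inertia $I_j$. Its center of mass lies on the link, at distance $l_j\in[0,L_j]$ from joint $j$. The arm is *slender* if

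$$I_j\le m_jl_j(L_j-l_j),\qquad j=2,\dots,n-1.\tag{7}$$

This holds for every mass distribution on the segment between the two joints, because $r^2\le L_jr$ on $[0,L_j]$.

**Lemma 3.4.** *Consider a planar arm that satisfies Assumption 1 and whose only active joint is joint 1.*

*(a) Joint 2 is nonconstant along every hidden motion.*

*(b) If the arm is slender, all its equilibria are controllable.*

These lemmas are proved in Appendices C and D.

### 3.3 Controller Design and Stability Analysis

Consider the PD controller

$$u=u_0-K_P(q^{\rm a}-\alpha_0)-K_D\dot q^{\rm a},\tag{8}$$

where $u_0,\alpha_0$ are constant and $K_P,K_D$ are symmetric positive definite. The closed-loop equilibria are the critical points of

$$\Pi(q):=P(q)-u_0^{\rm T}q^{\rm a}+\tfrac12(q^{\rm a}-\alpha_0)^{\rm T}K_P(q^{\rm a}-\alpha_0).$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $\Pi$ have compact sublevel sets.*

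*(a) If every critical point of $\Pi$ is a controllable equilibrium of (1), then every solution of (1), (8) converges to the set of closed-loop equilibria.*

*(b) If $\Pi$ has exactly one critical point, then this equilibrium is globally asymptotically stable if and only if it is locally asymptotically stable. Both properties hold if it is controllable.*

**Remark 3.1.** Here "globally" refers to the whole state space $\mathbb R^{n-p}\times D\times\mathbb R^n$, with no bound on the energy. For revolute joints, the gravitational potential has a bounded Hessian. Suppose the springs are of types (S1)–(S3), and their constants $K$ and the eigenvalues of $K_P$ exceed this bound. Then $\Pi$ is strongly convex, has compact sublevel sets and has exactly one critical point.

**Proof.** The function $U=\frac12\dot q^{\rm T}M(q)\dot q+\Pi(q)$ has compact sublevel sets, and

$$\dot U=-(\dot q^{\rm a})^{\rm T}K_D\dot q^{\rm a}.$$

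By LaSalle's principle [6, Theorem 4.4], every solution approaches the union of the complete solutions on which $q^{\rm a}$ is constant. On such a solution, $q^{\rm a}\equiv\alpha$ and $u\equiv\bar u:=u_0-K_P(\alpha-\alpha_0)$.

Suppose that one of these solutions is nonconstant. By Theorem 3.1, $\mathcal H(\alpha,\bar u)$ accumulates at an uncontrollable equilibrium $q^*$ with active coordinates $\alpha$ and $\nabla P(q^*)=G\bar u$. This equality says that $\nabla\Pi(q^*)=0$. Under the hypothesis of (a), this is impossible, which proves (a).

In case (b), the critical point is the strict minimum of $\Pi$ and is therefore stable. If it is not globally attractive, a nonconstant solution as above exists, and $\mathcal H(\alpha,\bar u)$ accumulates at this equilibrium. All these hidden motions solve the closed-loop equations. Along each of them $U$ is constant and exceeds its minimum, so none converges to the equilibrium. The equilibrium is thus not locally asymptotically stable. The last assertion follows from (a). $\square$

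**Theorem 3.3.** *Consider a gravity-free manipulator satisfying A1, with the controller (8) and $u_0=0$. In each of the following cases, $q=\operatorname{col}(\alpha_0,0)$, $\dot q=0$ is globally asymptotically and locally exponentially stable for all positive definite $K_P,K_D$.*

*(a) The matrix $M(\alpha_0,0)$ is connected to the motors, every passive spring is of type (S1) or (S2) with fixed range, and the stiffness vector lies outside a set of measure zero. This set does not depend on the gains.*

*(b) The manipulator is a slender planar arm whose only active joint is joint 1. Joint 2 has any spring of type (S1), (S2) or (S3), and joints $3,\dots,n$ have linear springs with arbitrary positive stiffnesses.*

**Remark 3.2.** The connectivity condition is necessary for exponential stability, since without it the linearization has uncontrollable imaginary eigenvalues. For a planar arm with one motor at any joint, it holds for all but finitely many $\alpha_0$ modulo $2\pi$. Indeed, the entries of $M(\alpha_0,0)$ are trigonometric polynomials in $\alpha_0$ that are positive at $\alpha_0=0$.

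**Remark 3.3.** Rational independence cannot be checked by measurement, but the conclusion of (a) is robust. Exponential stability provides a neighborhood that is attracted for all nearby stiffnesses, and a compact set of initial states enters it in finite time. For each compact set, the stiffness vectors for which it is attracted thus contain an open set of full measure.

**Proof.** In both cases Assumption 1 holds, and $\Pi$ has compact sublevel sets and a single critical point.

In case (a), each $\varepsilon_j$ is a fixed positive multiple of $K_j$. The $\varepsilon_j$ are therefore rationally independent outside countably many hyperplanes, which gives Assumption 2. Lemma 3.3 gives controllability outside another null set.

In case (b), only joint 2 has a logarithmic term, so it is independent. Lemma 3.4 gives both Assumption 2 and controllability.

Theorem 3.2 now yields global asymptotic stability. The linearized closed loop is

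$$M^*\ddot v+GK_DG^{\rm T}\dot v+(H^*+GK_PG^{\rm T})v=0,$$

and its stiffness matrix is positive definite. An eigenvalue with nonnegative real part must be nonzero and imaginary, and its mode must satisfy $G^{\rm T}v=0$. This contradicts (6), so the linearization is exponentially stable. $\square$

### 3.4 Distributed Formation Control

Consider $N$ gravity-free serial manipulators with revolute joints and end-effector positions $x_i^{\rm end}=h_i(q_i^{\rm a},\theta_i)$. Following [7], define the virtual positions $\widehat x_i^{\rm end}=h_i(q_i^{\rm a},0)$. Let $f_{\mathcal G}$ list the squared distances, or the displacements, along the edges of a graph $\mathcal G$. For a reference formation $x^*$ and gains $k_S,k_D>0$, set

$$e=f_{\mathcal G}(\widehat x^{\rm end})-f_{\mathcal G}(x^*),\qquad V=\tfrac12k_S\|e\|^2,\qquad u_i=-\frac{\partial V}{\partial q_i^{\rm a}}-k_D\dot q_i^{\rm a}.\tag{9}$$

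This is the distributed controller of [7], written for any number of links. The function $\|e\|^2$ is a trigonometric polynomial in the active angles, so it has finitely many critical values by the semialgebraic Sard theorem. Let $c$ be the smallest positive one, with $c=\infty$ if there is none.

**Theorem 3.4.** *Suppose that every underactuated manipulator in the team satisfies Assumptions 1 and 2 and has only controllable equilibria, as the arms in Theorem 3.3(b) do. Under (9), every solution satisfies*

$$\dot q\to0,\qquad x^{\rm end}-\widehat x^{\rm end}\to0,\qquad\nabla V\to0.$$

*Let $W_0$ be the initial kinetic and passive elastic energy of the team. If*

$$\|e(0)\|^2+2W_0/k_S<c,\tag{10}$$

*then also $f_{\mathcal G}(x^{\rm end})\to f_{\mathcal G}(x^*)$.*

**Remark 3.4.** No rank condition on the Jacobians is needed. If $\|e(0)\|^2<c$, a sufficiently large $k_S$ accommodates any initial vibration energy. Without (10), the team may approach an undesired critical point of $V$.

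**Proof.** Let $U$ be the sum of $V$ and the kinetic and passive elastic energies. With the active angles taken modulo $2\pi$, it has compact sublevel sets, and $\dot U=-k_D\|\dot q^{\rm a}\|^2$.

On the largest invariant set where $\dot U=0$, all active angles are constant, and hence so are all torques. By Theorem 3.1, every manipulator is at an equilibrium. Thus $\theta_i=0$ and $u_i=0$ for every $i$, which gives $\nabla V=0$. LaSalle's principle proves the first claim.

At each limit point, $\|e\|^2$ is a critical value not exceeding $2U(0)/k_S$. Under (10), this value must be zero. $\square$

## 4 Examples

### 4.1 A Multi-link Arm with One Motor

The two links simulated in [7] have $I_j=0.0082$ and $0.0358\ \mathrm{kg\,m^2}$. The corresponding values of $m_jl_j(L_j-l_j)$ are approximately $0.0155$ and $0.0808\ \mathrm{kg\,m^2}$, so both satisfy (7).

Assemble any number of these links in any order, with linear springs at the passive joints, and give joint 2 an end stop as in (S3). By Theorem 3.3(b), PD control of the base alone brings this arm to its target from every initial state.

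### 4.2 Failure Without the Logarithmic Terms

The next two systems satisfy Assumption 1 with all $\varepsilon_j=0$. Each has one active coordinate, only controllable equilibria, and a hidden motion with $\bar u=0$. Under (8) with $u_0=0$, their unique equilibrium is locally exponentially stable but not globally attractive.

1) **Case 1** *(linear springs).* Let $P=\frac12(\theta_1^2+\theta_2^2)$ and

$$M=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix}+(\theta_1^2+\theta_2^2-1)^2\begin{bmatrix}2&1&1\\1&1&0\\1&0&2\end{bmatrix}.$$

Both constant matrices are positive definite. On the circle $\theta_1^2+\theta_2^2=1$, the matrix $M$ is the identity and its derivatives vanish. Hence $\theta=\operatorname{col}(\cos t,\sin t)$ is a hidden motion.

For $v=\operatorname{col}(0,v_1,v_2)$, the equations in (6) read $\lambda(v_1+v_2)=0$, $v_1=2\lambda v_1$ and $v_2=3\lambda v_2$. They force $v=0$.

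2) **Case 2** *(cubic springs and constant inertia).* Let the kinetic energy be

$$\tfrac12\Big((\dot q^{\rm a})^2+\dot\theta_4^2+\sum_{j=1}^3j\,\dot\theta_j^2\Big)+\tfrac1{54}(\dot q^{\rm a}+\dot\theta_4)(\dot\theta_1+\dot\theta_2+\dot\theta_3).$$

Take $k_j(\theta)=(j-\frac12)\theta+\frac23\theta^3$ for $j\le3$ and $k_4(\theta)=9\theta$. The functions $\theta_j=\cos(t+2\pi j/3)$, $j\le3$, sum to zero and satisfy $4\theta_j^3-3\theta_j=\cos3t$. Together with $\theta_4=\cos3t$, they form a hidden motion.

A nonzero solution of the equations in (6) would have $\lambda>0$ and

$$v_1+v_2+v_3=0,\qquad(9-\lambda)v_4=0,\qquad\big(j-\tfrac12-\lambda j\big)v_j=\tfrac{\lambda}{54}v_4\quad(j\le3).$$

If $v_4\neq0$, then $\lambda=9$ and $v_1,v_2,v_3$ have the same strict sign, which is impossible. If $v_4=0$, at most one of $v_1,v_2,v_3$ is nonzero, and the first equation makes it vanish too.

In both cases, add end stops as in (S3) with sufficiently small, rationally independent strengths. Controllability is preserved, and Theorem 3.2 shows that the equilibrium becomes globally asymptotically stable.

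## 5 Conclusion

For manipulators whose confining springs have rationally independent logarithmic terms, hidden motions can exist only if they accumulate at an uncontrollable equilibrium. The global detectability question thus reduces to a linear test, for any number of undamped passive joints. Under the conditions of Theorems 3.3 and 3.4, this gives global PD regulation with one motor and formation control of multi-link arms. The mass matrices in Section 4.2 are not those of planar serial arms. Whether Theorem 3.3(b) holds for every $n$ when the end stop is removed remains open.

## A Proof of Lemma 3.1

We deform the given motion while keeping all polynomial relations that it satisfies. Step 3 adapts the argument of [1,10].

*Step 1: the field of the motion.* Along the given motion, put $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$. The analytic functions $\theta_j,c_j,s_j,\omega_j$ of $t$ generate a field $F$ of meromorphic functions over $\mathbb R$. By (3), $F$ is closed under $d/dt$. Its elements with zero derivative are the real constants.

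Choose a transcendence basis $\xi=(\xi_1,\dots,\xi_d)$ of $F$ among the generators. The motion is nonconstant, so $d\ge1$. Since $F$ is a finite extension of $\mathbb R(\xi)$, the derivations $\partial_l=\partial/\partial\xi_l$ extend uniquely to commuting derivations of $F$. In this appendix, $\nabla=\operatorname{col}(\partial_1,\dots,\partial_d)$. We have

$$\dot f=\dot\xi^{\rm T}\nabla f\qquad(f\in F),\tag{A.1}$$

because both sides are derivations that agree on $\mathbb R(\xi)$.

Write (4) as $E=E_r-\sum_j\varepsilon_j\log\rho_j$. Along the motion, $E_r$ and the $\rho_j$ are elements of $F$. Put $z_j=c_j+\mathrm is_j$.

*Step 2: realization by functions of $d$ variables.* Write $F=\mathbb R(\xi)(\zeta)$, where $\Psi(\xi,\zeta)=0$ for an irreducible real polynomial $\Psi$. Every element of $F$ is a polynomial in $(\xi,\zeta)$ divided by a nonzero polynomial in $\xi$. These denominators, as well as $\partial\Psi/\partial\zeta$, are nonzero elements of $F$. Each of them therefore vanishes only at isolated times.

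Choose $t_0$ at which $\zeta$ is finite and at which $\partial\Psi/\partial\zeta$ and the denominators of the generators are nonzero. The implicit function theorem gives an analytic root $\widehat\zeta$ of $\Psi$ on a ball $\mathcal B\subset\mathbb R^d$ around $\xi(t_0)$, with $\widehat\zeta(\xi(t))=\zeta(t)$ near $t_0$.

Replacing $\zeta$ by $\widehat\zeta$ defines a field embedding $f\mapsto\widehat f$ of $F$ into the meromorphic functions on $\mathcal B$. It carries each $\partial_l$ to the ordinary partial derivative. Moreover, $\widehat f(\xi(t))=f(t)$ for $t$ near $t_0$ at which the denominator of $f$ is nonzero. After shrinking $\mathcal B$, the images of the generators, of $E_r$ and of the $\rho_j$ are analytic, and

$$\widehat\theta\in D,\qquad\widehat\rho_j>0,\qquad\widehat c_j^{\,2}+\widehat s_j^{\,2}=1.$$

*Step 3: independence of the energy.* Define vectors in $F^d$ by

$$g_0=\nabla E_r-\sum_j\varepsilon_j\frac{\nabla\rho_j}{\rho_j},\qquad g_j=\nabla\theta_j-c_j\nabla s_j+s_j\nabla c_j=\nabla\theta_j+\mathrm i\frac{\nabla z_j}{z_j},\tag{A.2}$$

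for $j=1,\dots,p$. We claim that $g_0$ is not in the $F$-linear span of $g_1,\dots,g_p$.

Let $g$ be any of these $p+1$ vectors, with components $g^{(l)}$. Formula (A.2) gives $\partial_kg^{(l)}=\partial_lg^{(k)}$. We also have $\dot\xi^{\rm T}g=0$, by (A.1), conservation of energy and $\dot z_j=\mathrm i\dot\theta_jz_j$. Applying $\partial_l$ to this last identity yields

$$\dot g^{(l)}=\sum_k\dot\xi_k\,\partial_kg^{(l)}=\sum_k\dot\xi_k\,\partial_lg^{(k)}=-\sum_k(\partial_l\dot\xi_k)\,g^{(k)}.\tag{A.3}$$

Thus all the vectors in (A.2) solve the same linear differential equation.

Suppose that the claim is false. Then $g_0=\sum_{j\in J}\lambda_jg_j$, where $\lambda_j\in F$ and the $g_j$ with $j\in J$ are linearly independent over $F$. The set $J$ may be empty. Differentiating and using (A.3) gives $\sum_{j\in J}\dot\lambda_jg_j=0$. Hence the $\lambda_j$ are real constants, and

$$\nabla\Big(E_r-\sum_{j\in J}\lambda_j\theta_j\Big)=\sum_{j=1}^p\varepsilon_j\frac{\nabla\rho_j}{\rho_j}+\mathrm i\sum_{j\in J}\lambda_j\frac{\nabla z_j}{z_j}.\tag{A.4}$$

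Let $k$ be an independent joint that moves. The function $\rho_k$ is analytic and nonconstant on $D_k$, so it is nonconstant along the motion. Hence $\widehat\rho_k$ is nonconstant on some line segment in $\mathcal B$.

Restricted to this segment, all the functions in (A.4) are algebraic functions of one variable. They extend to meromorphic functions on a common compact connected Riemann surface. By analytic continuation, (A.4) gives an identity of meromorphic differentials on that surface.

The nonconstant function $\widehat\rho_k$ has a zero on the surface. At this point an exact differential has residue $0$, and $df/f$ has residue $\operatorname{ord}f\in\mathbb Z$. Therefore

$$0=\sum_{j=1}^p\varepsilon_j\operatorname{ord}\widehat\rho_j+\mathrm i\sum_{j\in J}\lambda_j\operatorname{ord}\widehat z_j.$$

The real part is an integer relation among the $\varepsilon_j$ in which $\varepsilon_k$ has a nonzero coefficient. This contradicts the independence of joint $k$ and proves the claim.

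*Step 4: changing the energy.* By the claim, there is $w\in F^d$ with

$$g_0^{\rm T}w=1,\qquad g_j^{\rm T}w=0\quad(j=1,\dots,p).\tag{A.5}$$

Choose $t_1$ close to $t_0$ at which the denominators of $w$ are nonzero. Let $\gamma(\sigma)$ be the local integral curve of $\widehat w$ in $\mathcal B$ with $\gamma(0)=\xi(t_1)$, and put

$$x_\sigma=\operatorname{col}(\widehat\theta,\widehat\omega)(\gamma(\sigma)).$$

By the second part of (A.5), $\widehat z_j\exp(-\mathrm i\widehat\theta_j)$ is constant along $\gamma$. It equals $1$ at $\sigma=0$. Hence $\widehat c_j=\cos\widehat\theta_j$ and $\widehat s_j=\sin\widehat\theta_j$ along $\gamma$. The first part of (A.5) now gives $E(x_\sigma)=E_0+\sigma$.

Each component of $y-\bar u$ and of every $L_X^ky$ is a polynomial in $(\theta,\cos\theta,\sin\theta,\omega)$ divided by a function with no zero on $D$. This numerator vanishes along the given motion, so it is zero in $F$. Its image vanishes on $\mathcal B$, and it therefore vanishes at $x_\sigma$. Thus $x_\sigma\in\mathcal Z(\alpha,\bar u)$.

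Finally, $x_0$ lies on a nonconstant solution, so $X(x_\sigma)\neq0$ for small $|\sigma|$. Hence $x_\sigma\in\mathcal H(\alpha,\bar u)$ for all such $\sigma$. $\square$

## B Proof of Lemma 3.2

Let $x_k\in\mathcal H(\alpha,\bar u)$ converge to the equilibrium $x^*$. After passing to a subsequence, $(x_k-x^*)/\|x_k-x^*\|$ converges to a unit vector. Let $x_k(t)$ be the solution of (3) starting at $x_k$.

The flow is differentiable, so $(x_k(t)-x^*)/\|x_k-x^*\|$ converges for every $t$ to a nonzero solution $\operatorname{col}(\delta\theta,\delta\omega)$ of the linearization of (3). Since $y(x_k(t))=y(x^*)$, the linearized holding torque vanishes along it. Therefore $v=\operatorname{col}(0,\delta\theta)$ is a nonzero solution of $M^*\ddot v+H^*v=0$.

The span of the vectors $v(t)$ is a nonzero subspace of $\ker G^{\rm T}$. It contains $\ddot v(t)$ and is thus invariant under $(M^*)^{-1}H^*$. This matrix is self-adjoint for the inner product defined by $M^*$, so the subspace contains a real eigenvector. Hence (6) fails. $\square$

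## C Proof of Lemma 3.3

Here $H^*$ is diagonal, with zero entries at the active joints and entries $K_j$ at the passive joints. Suppose that $v\ne0$ violates (6), and let $J$ be its support. The set $J$ consists of passive joints, and $\lambda=v^{\rm T}H^*v/v^{\rm T}M^*v>0$. The rows outside $J$ show that $v$ belongs to

$$\mathcal U_J:=\{v:\ v_l=0\ \text{and}\ (M^*v)_l=0\ \text{for all }l\notin J\}.$$

If $M^*$ is connected to the motors, then $M^*_{lj}\neq0$ for some $j\in J$ and $l\notin J$. Hence $\dim\mathcal U_J<|J|$.

The rows in $J$ give $K_j=\lambda(M^*v)_j/v_j$. Thus $(K_j)_{j\in J}$ is a smooth function of $\lambda>0$ and of a unit vector in $\mathcal U_J$ with support $J$. These arguments range over a manifold of dimension $\dim\mathcal U_J<|J|$, so the image has measure zero in $\mathbb R^{J}$. There are finitely many sets $J$, which proves the first assertion.

If $M^*$ is not connected to the motors, some connected component $J$ contains only passive joints. A generalized eigenvector of the $J\times J$ blocks of $H^*$ and $M^*$, extended by zero, then violates (6). $\square$

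## D Proof of Lemma 3.4

Use the absolute angles $\phi_j=q_1+\dots+q_j$, and define

$$\beta_j=\frac{m_jl_j}{L_j}+\sum_{k>j}m_k,\qquad\beta_{n+1}=0,\qquad d_j=m_jl_j(L_j-l_j)-I_j.$$

Since $0\le l_j\le L_j$, the sequence $\beta_j$ is nonincreasing. The kinetic energy is $\frac12\sum_{j,k}A_{jk}\cos(\phi_k-\phi_j)\dot\phi_j\dot\phi_k$, where

$$A_{jk}=L_jL_k\beta_{\max(j,k)}-d_j\delta_{jk}$$

and $\delta_{jk}$ is the Kronecker symbol. Put $\tau_1=-u$ and $\tau_{n+1}=0$, and let $\tau_j=k_j(q_j)$ be the spring torque at joint $j=2,\dots,n$. The equations of motion are

$$\sum_kA_{jk}\big[\cos(\phi_k-\phi_j)\ddot\phi_k-\sin(\phi_k-\phi_j)\dot\phi_k^2\big]=\tau_{j+1}-\tau_j.\tag{D.1}$$

(a) Suppose that $q_1$, $q_2$ and $u$ are constant. By rotational symmetry, we may take $\phi_1=0$. Summing (D.1) over $j$ gives

$$\frac{d}{dt}\sum_{j,k}A_{jk}\cos(\phi_k-\phi_j)\dot\phi_k=u.$$

The sum is bounded, so $u=0$.

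Let $Y=\sum_kL_k\beta_k\sin\phi_k$. Whenever $\phi_1\equiv\dots\equiv\phi_j\equiv0$, equation (D.1) reduces to

$$L_j\ddot Y=\tau_{j+1}.\tag{D.2}$$

For $j=1$, the right-hand side is constant. Since $Y$ is bounded, we obtain $\ddot Y=0$ and $\tau_2=0$, so $\phi_2=0$. Equation (D.2) then gives $\tau_{j+1}=0$ and $\phi_{j+1}=0$ successively for $j=2,\dots,n-1$. The solution is constant and is therefore not a hidden motion.

(b) We use a sign argument of the kind familiar from discrete beams [4]. Let $v$ be a mode that violates (6), written in absolute angles. Then $v_1=0$ and $\lambda>0$. The linearized torques are $\tau_1=0$ and $\tau_j=K_j(v_j-v_{j-1})$ for $2\le j\le n$. Define

$$\sigma_j=-\sum_{k=1}^n\beta_{\max(j,k)}L_kv_k,\qquad j=1,\dots,n+1,$$

so that $\sigma_{n+1}=0$. These definitions and the linearization of (D.1) give

$$\begin{aligned}\tau_{j+1}&=\tau_j+\lambda(L_j\sigma_j+d_jv_j),&&1\le j\le n-1,\\ v_{j+1}&=v_j+\tau_{j+1}/K_{j+1},&&1\le j\le n-1,\\ \sigma_{j+1}&=\sigma_j+(\beta_j-\beta_{j+1})\sum_{k\le j}L_kv_k,&&1\le j\le n.\end{aligned}\tag{D.3}$$

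Replacing $v$ by $-v$ if necessary, assume that $\sigma_1\ge0$. We have $d_1v_1=0$, and $d_j\ge0$ for $2\le j\le n-1$ by (7). By induction, all $\tau_j$, $v_j$ and $\sigma_j$ are nonnegative, and $\sigma_j$ is nondecreasing.

Since $\sigma_{n+1}=0$, it follows that $\sigma_1=0$. The recursion (D.3) then starts from zero data and yields $v=0$, a contradiction. $\square$
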